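\documentclass[leqno]{article}
\usepackage[letterpaper,margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}
\newcommand{\G}{\mathbf{G}}
\newcommand{\HH}{\mathbf{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\mx}[1]{\lVert #1\rVert_\infty}

\title{A Short Proof of the Approximation Guarantee\\ for Temporal Random Walk Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Temporal graphs can be compared through the label sequences of their time-respecting walks. Such walks are often too numerous to list, so one samples them. Oettershagen, Kriege, Morris and Mutzel proved that sampling approximates the resulting kernel uniformly on a data set. Their argument applies Hoeffding's inequality to every feature and then adds up the errors. We give a proof in four displayed lines that uses no concentration result beyond Markov's inequality. It writes the kernel error as a sum of two averages of feature errors, and it bounds all feature errors of a graph with one exponential moment. The number of features drops out of the calculation. Hence, we obtain the original theorem together with a stronger one: for $n$ graphs, $\lceil 2\lambda^{-2}\log(2n/\delta)\rceil$ walks per graph give error at most $3\lambda$ with probability at least $1-\delta$, for every walk length and label alphabet.

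\smallskip\noindent\textbf{Keywords---} Temporal graphs, Kernels, Sampling
\end{abstract}

\section{Introduction}
Contact networks record who met whom and when. The order of the meetings determines where a disease or a rumor can travel, since it can only follow a chain of contacts whose times increase. Oettershagen et al.~\cite{OKMM} used such chains, called \emph{temporal walks}, to classify dissemination processes. Their normalized temporal random walk kernel is the probability that two independent uniform walks of length $k$, one from each graph, carry the same labels. To compute it on large graphs, they replace the set of all walks of a graph by $S$ random ones. Their main theorem~\cite[Section~4]{OKMM} states that, for a data set $\cG$, the sample size
\begin{equation}\label{eq:old}
 \frac{\log(2|\cG|\Gamma/\delta)}{2(\lambda/\Gamma)^2}
\end{equation}
gives all kernel values to within $3\lambda$ with probability at least $1-\delta$. Here, $\Gamma=\Gamma(\Sigma,k)$ bounds the number of temporal walks of length $k$ labeled over the alphabet $\Sigma$.

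As an example, let each person be either healthy or infected, and let $k=3$. There are $64$ possible label sequences, each of which is a feature, and the known proof pays for the error of each feature in turn. However, in the kernel these errors are weighted by frequencies that sum to one. Thus, only the largest error matters. We show that the largest error can be bounded from first principles with about as much work as the error of a single feature.

\subsection{Contributions}
We simplify the analysis and leave the algorithm unchanged.
\begin{enumerate}
\item We prove the theorem of~\cite{OKMM}, with its original constants, from Markov's inequality and elementary bounds on $e^x$. Hoeffding's inequality, the union bound over features, and the term-by-term expansion of the kernel are not needed.
\item The same proof removes $\Gamma$ from the sample size, which divides~\eqref{eq:old} by at least $\Gamma^2/4$. In the example above, with $\Gamma=64$, this is a factor of more than $1000$.
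\end{enumerate}

\subsection{Related Work}
Shervashidze et al.~\cite{SVPMB} used sampling to estimate graphlet frequencies. Morris et al.~\cite[Proposition~1]{MKM} proved a guarantee of the form~\eqref{eq:old} for a Weisfeiler--Lehman kernel, using Hoeffding's inequality~\cite{Hoe}, a union bound, and an expansion of the inner product. The same argument gives the theorem for temporal walks in~\cite{OKMM}; see also the journal article~\cite{OKMMj}. It was later applied to temporal wedges~\cite[Theorem~2]{OKJM}. We know of no different published proof of these statements. Recently, Iamaletdinov et al.~\cite{ISS} analyzed another Monte Carlo estimator, for random walk kernels on static graphs.

It is classical that $S$ samples determine all probabilities of a discrete distribution to within $O(\sqrt{\log(2/\delta)/S})$, whatever the size of its support. The usual proof combines McDiarmid's inequality~\cite{McD} with a bound on the expected error; see~\cite{Can,KP}, and~\cite{CKL} for recent refinements. The Dvoretzky--Kiefer--Wolfowitz--Massart inequality also gives this rate, see~\cite{Ree}. Bellot and van der Schaar~\cite{BS} pass from similar bounds for mean embeddings to bounds for kernel values. Hence, a sample size free of $\Gamma$ can also be deduced from known inequalities, and we do not claim the rate as new. Our contribution is a short proof that needs none of them.

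The individual devices in our proof are standard. The exponential moment method goes back to Bernstein and Chernoff, and its combination with $e^x\le 1+x+x^2$ is found in textbooks, e.g.,~\cite[Chapter~1]{TV}. Averaging an exponential over signs to obtain a product of hyperbolic cosines is familiar from proofs of Khintchine's inequality. Pinelis~\cite{Pin} uses the hyperbolic cosine of a norm to obtain dimension-free tail bounds. Weissman et al.~\cite{WOSVW} test an empirical distribution against all subsets of the alphabet, or equivalently all sign vectors, and take a union bound to control the $\ell_1$ error. We use the same tests but average over them, which controls the $\ell_\infty$ error and loses only a factor of two.

\section{Preliminaries}
We use the model of~\cite{OKMM}. A \emph{temporal graph} $\G=(V,\mathbf{E},l)$ has finitely many vertices and finitely many \emph{temporal edges} $(\{u,v\},t)$, where $u\ne v$ are vertices and $t\in\mathbb{N}$ is a time. At time $t$, vertex $v$ carries a label $l(v,t)$ from a finite alphabet $\Sigma$.

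\begin{definition}
A \emph{temporal walk} of length $k\ge1$ is a sequence $w=(v_1,e_1,v_2,\dots,e_k,v_{k+1})$ with $e_i=(\{v_i,v_{i+1}\},t_i)\in\mathbf{E}$ and $t_1<\dots<t_k$. Its \emph{label sequence} $L(w)$ is the concatenation of the pairs $(l(v_i,t_i),\,l(v_{i+1},t_i+1))$ for $i=1,\dots,k$.
\end{definition}

We fix $k$ and write $A=\Sigma^{2k}$ for the set of possible label sequences. For $x,y\in\mathbb{R}^A$, let $\ip{x}{y}=\sum_s x(s)y(s)$ and $\mx{x}=\max_s|x(s)|$. Logarithms are natural. We use $1+x\le e^x$ for real $x$, and $e^x\le1+x+x^2$ for $|x|\le1$. The latter follows from the power series, since $\sum_{j\ge2}1/j!<1$.

\subsection{The Normalized Temporal Random Walk Kernel}
Let $p_\G(s)$ be the fraction of the temporal walks of length $k$ in $\G$ that have label sequence $s$. For this to be defined, every graph under consideration must contain such a walk. The probability vector $p_\G$ is the normalized feature vector, denoted by $\widehat\phi^k_{\mathrm{RW}}(\G)$ in~\cite{OKMM}, and the kernel is
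\[
 \widehat\kappa(\G,\HH)=\ip{p_\G}{p_\HH}.
\]

\section{Approximation of the Temporal Random Walk Kernel}\label{sec:main}
Algorithm~\ref{alg} is the sampling procedure of~\cite{OKMM}. As in their theorem, we assume access to independent uniform samples of temporal walks. The algorithm is run once for each graph, and the kernel is estimated by $\widetilde\kappa(\G,\HH)=\ip{\widetilde p_\G}{\widetilde p_\HH}$.

\begin{algorithm}[ht]
\caption{Sampling temporal walks~\cite{OKMM}}\label{alg}
\textbf{Input:} A temporal graph $\G$ and positive integers $k$ and $S$.\\
\textbf{Output:} A probability vector $\widetilde p_\G\in\mathbb{R}^A$.
\begin{algorithmic}[1]
\State Draw temporal walks $w_1,\dots,w_S$ of length $k$ in $\G$, independently and uniformly
\State \Return $\widetilde p_\G$, where $\widetilde p_\G(s)=|\{i : L(w_i)=s\}|/S$
\end{algorithmic}
\end{algorithm}

In the following result, case (a) is the sample size free of $\Gamma$, and case (b) is the theorem of~\cite{OKMM}.\footnote{Our condition on $\Gamma$ holds whether $\Gamma(\Sigma,k)$ in~\cite{OKMM} is read as a bound on the number of walks in a graph or on the number of their label sequences. The denominator of the sample size there contains $\Gamma(\Sigma,h)$, which we read as a misprint for $\Gamma(\Sigma,k)$.}

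\begin{theorem}\label{thm}
Let $\cG$ be a finite non-empty set of temporal graphs over $\Sigma$, each containing a temporal walk of length $k$, and let $\lambda>0$ and $0<\delta<1$. Suppose that
\begin{enumerate}
\item[\textup{(a)}] $S\ge 2\lambda^{-2}\log(2|\cG|/\delta)$, or
\item[\textup{(b)}] $S\ge \frac12\Gamma^2\lambda^{-2}\log(2|\cG|\Gamma/\delta)$, where in each graph of $\cG$ the temporal walks of length $k$ have at most $\Gamma$ distinct label sequences.
\end{enumerate}
Then, with probability at least $1-\delta$,
\[
 \max_{\G,\HH\in\cG}\bigl|\widetilde\kappa(\G,\HH)-\widehat\kappa(\G,\HH)\bigr|\le3\lambda .
\]
\end{theorem}

\begin{proof}
If $\Gamma\ge2$, then (b) implies (a). If $\Gamma<2$, then each graph has only one label sequence and the algorithm is exact. So assume (a). Both kernels take values in $[0,1]$, so we may also assume $\lambda\le1$.

Put $d_\G=\widetilde p_\G-p_\G$. Since $\widetilde p_\HH$ and $p_\G$ are probability vectors,
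\begin{equation}\label{eq:kernel}
 \bigl|\widetilde\kappa(\G,\HH)-\widehat\kappa(\G,\HH)\bigr|
 =\bigl|\ip{d_\G}{\widetilde p_\HH}+\ip{p_\G}{d_\HH}\bigr|
 \le\mx{d_\G}+\mx{d_\HH}.
\end{equation}
By a union bound over the graphs, it suffices to show for each $\G$ that $d=d_\G$ satisfies $\mx{d}>3\lambda/2$ with probability at most $\delta/|\cG|$.

Fix signs $\sigma\in\{-1,1\}^A$. The variables $Y_i=\sigma(L(w_i))\in\{-1,1\}$ are independent with mean $m=\ip{\sigma}{p_\G}$, and $S\ip{\sigma}{d}=\sum_i(Y_i-m)$. Therefore,
\begin{equation}\label{eq:moment}
 \E\,e^{\lambda S\ip{\sigma}{d}}
 =\prod_{i=1}^S e^{-\lambda m}\,\E\,e^{\lambda Y_i}
 \le\bigl(e^{-\lambda m}(1+\lambda m+\lambda^2)\bigr)^S
 \le e^{\lambda^2S}.
\end{equation}
Next, average over all $\sigma$. Since $\cosh x\ge\max\{1,\frac12e^{|x|}\}$, every outcome of the sampling satisfies
\begin{equation}\label{eq:signs}
 2^{-|A|}\sum_\sigma e^{\lambda S\ip{\sigma}{d}}
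 =\prod_{s\in A}\cosh\bigl(\lambda S\,d(s)\bigr)
 \ge\tfrac12\,e^{\lambda S\mx{d}}.
\end{equation}
Taking expectations and using~\eqref{eq:moment} gives $\E\,e^{\lambda S\mx{d}}\le2e^{\lambda^2S}$. By Markov's inequality and (a),
\begin{equation}\label{eq:markov}
 \Pr\bigl[\mx{d}>3\lambda/2\bigr]
 \le 2e^{\lambda^2S}\,e^{-3\lambda^2S/2}
 =2e^{-\lambda^2S/2}
 \le\delta/|\cG|,
\end{equation}
as required.
\end{proof}

Inequality~\eqref{eq:kernel} holds for every outcome of the sampling. In particular, it covers the diagonal entries $\G=\HH$, where the same sample appears in both arguments and the estimate is in general biased.

Moreover, the proof only uses that $\widetilde p_\G$ is the empirical distribution of $S$ independent draws from $p_\G$. Thus, it also applies if one counts and samples walks of length at most $k$, or walks in static graphs. For the same reason, sample size (a) suffices for the error guarantees of~\cite[Proposition~1]{MKM} and~\cite[Theorem~2]{OKJM}.

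\section{Discussion}
We compare the proof with earlier arguments by answering three questions.
\begin{description}
\item[Q1] Which parts of the earlier arguments are removed?
\item[Q2] What is gained if Hoeffding's inequality is taken for granted?
\item[Q3] Can the exponential tail estimate be removed as well?
\end{description}

\noindent\textbf{Q1}
The proof in~\cite{OKMM} starts from Hoeffding's inequality. The standard proof of that inequality consists of Hoeffding's lemma (a convexity step and a second-derivative estimate), a product of exponential moments, Markov's inequality, and the optimization of a parameter. A union bound over all graphs and features follows. Finally, the perturbed inner product is expanded, its linear and quadratic error terms are summed over the features, and the accuracy is rescaled to $\lambda/\Gamma$. This expansion bounds the estimate from above, and a second one is needed to bound it from below.

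Of these steps, we keep the product of moments, Markov's inequality, and the union bound over graphs. A power series bound takes the place of Hoeffding's lemma, and no parameter is optimized. Line~\eqref{eq:signs} treats all features and both tails together, and line~\eqref{eq:kernel} replaces both expansions and the rescaling. The alternative route through McDiarmid's inequality also needs a step like~\eqref{eq:kernel}. In addition, it needs a bound on $\E\mx{d}$, and the usual proof of that inequality requires both Hoeffding's lemma and a martingale decomposition.

\medskip\noindent\textbf{Q2}
In this case, \eqref{eq:kernel} alone shortens the original proof of (b) to two sentences. Recall that Hoeffding's inequality~\cite{Hoe} states $\Pr[|Z-\E Z|\ge\varepsilon]\le2e^{-2S\varepsilon^2}$ for $\varepsilon>0$, where $Z$ is the mean of $S$ independent variables in $[0,1]$.
\begin{quote}
Each of the at most $|\cG|\Gamma$ entries $d_\G(s)$ with $p_\G(s)>0$ exceeds $\lambda/\Gamma$ in absolute value with probability at most $\delta/(|\cG|\Gamma)$, and all other entries vanish. So with probability at least $1-\delta$, inequality~\eqref{eq:kernel} bounds every kernel error by $2\lambda/\Gamma\le3\lambda$.
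\end{quote}
The proof in Section~\ref{sec:main} is only a few lines longer, and it removes both the citation and the dependence on $\Gamma$.

\medskip\noindent\textbf{Q3}
No, because the original theorem already implies a Chernoff-type bound. Let $k=1$, $\Sigma=\{0,1\}$, $\Gamma=4$, and let $0<a<b$ be integers. Let $\G$ consist of $b$ vertex-disjoint temporal edges. The endpoints of $a$ of them have the constant label $1$, and all other vertices have the constant label $0$. Let $\HH$ be a single edge whose endpoints have the constant label $1$. Then $\widehat\kappa(\G,\HH)=a/b$ and $\widetilde\kappa(\G,\HH)=B/S$, where $B$ is binomial with parameters $S$ and $a/b$. Apply case (b) to $\cG=\{\G,\HH\}$ with $\delta=16e^{-\lambda^2S/8}$. We obtain
\[
 \Pr\bigl[\,|B/S-a/b|>3\lambda\,\bigr]\le16\,e^{-\lambda^2S/8},
\]
which is trivially true if $\delta\ge1$. Hence, every proof of the theorem must establish or cite a binomial tail bound of this kind. In ours, the estimate responsible for it is the single line~\eqref{eq:moment}.

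\section{Conclusion}
We gave a short, self-contained proof of the approximation guarantee for the temporal random walk kernel. Normalization reduces the kernel error to the largest feature errors of the two graphs, and an average over signs bounds each of these by one exponential moment. The proof also shows that the number of sampled walks need not grow with the walk length or the label alphabet. It applies to every kernel that is an inner product of normalized histograms estimated from independent samples.

\end{document}
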